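# Learning Sparse Bayesian Networks with Exponentially Many Oracle Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many errors of a conditional independence oracle a Bayesian network tolerates, and what it costs to correct them. For a network on $n$ vertices, we show that the tolerance is $2^{\lambda}$ up to a factor $2^{\kappa}n^{O(1)}$. Here $\kappa$ is the maximum pairwise connectivity of the moral graph, and $\lambda$ is the largest order such that the tests of at least that order determine the network. For bounded $\kappa$, we give a randomized algorithm that corrects errors up to any fixed fraction below one of the tolerance with $O(n^6)$ queries, even when the errors are exponentially many. In contrast, for networks of bounded degree it is NP-hard to tell whether the tolerance is $\Omega(2^n)$ or at most $2^{n^{\varepsilon}}$, and exact recovery in polynomial time would imply $\mathrm{NP}=\mathrm{RP}$.

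## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) whose d-separations are conditional independencies of the distribution. Constraint-based learning tests such independencies and looks for a DAG that explains the outcomes. If every outcome is correct, the PC algorithm (Spirtes and Glymour, 1991) recovers a DAG of bounded degree in polynomial time, up to Markov equivalence. A single wrong outcome, however, may change its output.

Harviainen, Parviainen, and Sharma (2026) asked what can be guaranteed when up to $k$ of the $\binom n2 2^{n-2}$ tests on $n$ variables are answered wrongly. They call a graph *$k$-identifiable* if it differs from every non-equivalent graph on more than $2k$ tests. They proved that a Markov network of maximum pairwise connectivity $\kappa$ tolerates $2^{n-\kappa-3}-1$ errors. For Bayesian networks, they found that connectivity, treewidth, and other standard parameters give no such bound. Their learning algorithm reads all tests and takes time $n^{2k+O(1)}2^{n(k+O(1))}$.

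Their work leaves three questions open. Which property of a DAG governs its tolerance? Can the tolerance be computed efficiently? Can a tolerant DAG be learned from few tests? We answer all three for sparse networks, meaning those whose moral graph has small connectivity $\kappa$. These include all networks of bounded degree.

First, let $\lambda$ be the largest number such that the tests with at least $\lambda$ conditioning variables determine the equivalence class of the DAG. We prove that the distance to the nearest other class lies between $2^{\lambda-\kappa-1}$ and $n^42^{\lambda}$ (Theorem 2). No efficiently computable parameter can take the place of $\lambda$ unless $\mathrm P=\mathrm{NP}$: at bounded degree, it is NP-hard to distinguish distance $\Omega(2^n)$ from distance at most $2^{n^\varepsilon}$ (Theorem 3).

Next, we show that the number of queries need not depend on $k$ at all. With $O(4^\kappa n^6/\varepsilon^2)$ queries, a randomized algorithm recovers every DAG whose nearest other class is at distance at least $(2+\varepsilon)k$ (Theorem 5). At distance $2k$, even reading all tests is insufficient. Without any identifiability assumption, time $4^\kappa n^{O(1)}$ suffices to recover the structure outside a set of $\log k+\kappa+O(1)$ vertices (Theorem 4).

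Finally, we prove that two natural improvements are impossible. The remaining part of the structure cannot be recovered in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 6). The number of queries must be exponential in $\kappa$, even when every vertex has at most two parents (Theorem 7).

**Related work.** Hyttinen et al. (2014) handle errors by minimizing the weight of the violated tests, and Faller and Janzing (2025) view redundant tests as an error-correcting code. Wahl and Runge (2024) study distances between graphs that count separation statements. Maximum pairwise connectivity was introduced to structure learning by Korhonen et al. (2024). Kocaoglu (2023) characterizes when two DAGs agree on all tests of *low* order. Error tolerance turns out to depend on the tests of high order.

With an error-free oracle, Mokhtarian et al. (2021) learn a DAG starting from its moral graph. Shiragur et al. (2024) and Franquesa Monés et al. (2026) find ancestral sets through the descendants of v-structures and the first rule of Meek (1995). Our Lemma 5 uses the same rule.

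Verma and Pearl (1993) proved that recognizing moral graphs is NP-complete, and Li et al. (2019) extended this to bounded degree. We borrow a five-vertex gadget from that line of work, but need a reduction that controls *all* DAGs with a given moral graph. Hiding a v-structure above a long path is an idea from an example of Harviainen et al. (2026). Chickering et al. (2004) proved hardness of learning with an independence oracle when faithfulness to a DAG is not assumed.

## 2 Preliminaries

All DAGs are on a vertex set $V$ of size $n\ge2$, and logarithms are binary. We write $uv$ for the pair $\{u,v\}$. Every vertex counts as its own ancestor and descendant. The set of ancestors of $W$ is $\mathrm{An}(W)$, and $W$ is *ancestral* if $\mathrm{An}(W)=W$. The *family* of a vertex consists of the vertex and its parents.

The *moral graph* $D^m$ joins two vertices if they lie in a common family. Its *maximum pairwise connectivity* $\kappa(D)$ is the largest number of internally disjoint paths between two vertices, counting only paths that have an internal vertex. Thus $\kappa(D)$ is at most the maximum degree of $D^m$, and any two vertices have at most $\kappa(D)$ common neighbors in $D^m$.

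A *test* $(u,v,S)$ consists of a pair $uv$ and a set $S\subseteq V\setminus\{u,v\}$. Its *order* is $|S|$ and its *scope* is $S\cup\{u,v\}$. A DAG answers it with `Independent` if $S$ d-separates $u$ and $v$. We use the following criterion.

**Moralization criterion** (Lauritzen et al., 1990). *A set $S$ d-separates $u$ and $v$ in $D$ if and only if it separates them in the moral graph of $D[\mathrm{An}(S\cup\{u,v\})]$.*

In particular, separation in $D^m$ implies d-separation. Also, two DAGs agree on all tests of order $n-2$ exactly when they have the same moral graph.

Two DAGs are *equivalent* if they agree on all tests. This holds if and only if they have the same skeleton and the same v-structures (Verma and Pearl, 1990). The *distance* $d(D,D')$ is the number of tests on which $D$ and $D'$ disagree. We put
$$\delta(D)=\min\{d(D,D') : D'\text{ is a DAG not equivalent to }D\},$$
with no sparsity restriction on $D'$. Then $D$ is $k$-identifiable if and only if $\delta(D)\ge 2k+1$.

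An *oracle with $k$ errors* is a table of answers that differs from that of the hidden DAG on at most $k$ tests. The errors may depend on the hidden DAG and on the algorithm, but they are fixed before the algorithm makes its random choices. This is necessary for any bound independent of $k$, since an adversary who can predict the queries can corrupt the first $k$ of them.

## 3 $k$-Identifiability

We first determine $\delta(D)$ up to a factor $2^{\kappa(D)}n^{O(1)}$, and then study the complexity of computing it.

### 3.1 Parameterised bounds

Every nonadjacent pair has a unique largest d-separator. We will see that these sets control the distance between DAGs.

**Definition 3.1** (Span). If $u$ and $v$ are nonadjacent in $D$, their *span* $B_D(uv)$ is the set of vertices that do not descend from any common child of $u$ and $v$. If they are adjacent, then $B_D(uv)=\emptyset$.

Every span is ancestral, and the span of a nonadjacent pair contains the pair. Moreover, $B_D(uv)=V$ if and only if $uv$ is not an edge of $D^m$.

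**Lemma 1.** *Let $B=B_D(uv)$.*

*(a) If $S$ d-separates $u$ and $v$, then $S\cup\{u,v\}\subseteq B$.*

*(b) If $u$ and $v$ are nonadjacent, there is a set $Z\subseteq B\setminus\{u,v\}$ with $|Z|\le\kappa(D)$ such that every $S$ with $Z\subseteq S\subseteq B\setminus\{u,v\}$ d-separates them.*

*Proof.* Adjacent vertices are never d-separated, and conditioning on a descendant of a common child opens the path through that child. This gives (a).

For (b), the moral graph of $D[B]$ is a subgraph of $D^m$ in which $u$ and $v$ are nonadjacent. By Menger's theorem, they are separated there by a set $Z$ of size at most $\kappa(D)$. If $Z\subseteq S\subseteq B\setminus\{u,v\}$, then $\mathrm{An}(S\cup\{u,v\})\subseteq B$, and the moralization criterion applies. ∎

Say that a pair $uv$ is *disputed* between $D$ and $D'$ if $B_D(uv)\ne B_{D'}(uv)$. The two DAGs may also disagree on tests of undisputed pairs. The next lemma shows that these disagreements, too, are confined to the spans of disputed pairs.

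**Lemma 2.** *If $D$ and $D'$ disagree on a test with scope $W$, then $W\subseteq B_D(uv)$ or $W\subseteq B_{D'}(uv)$ for some disputed pair $uv$.*

*Proof.* We express the answers of $D$ on scope $W$ using only the spans that contain $W$. Let $\Gamma$ be the graph on $V$ in which $uv$ is a non-edge exactly when $W\subseteq B_D(uv)$, and let $A=\mathrm{An}(W)$. Then $uv$ is an edge of $\Gamma$ if and only if $u$ and $v$ are adjacent in $D$ or have a common child in $A$. Hence $\Gamma[A]$ is the moral graph of $D[A]$, and every edge of $\Gamma$ with an endpoint outside $A$ is an arc of $D$.

For $x,y\in W$, call a path $x=p_0,\dots,p_j=y$ in $\Gamma$ *good* if it is chordless and every internal vertex satisfies
$$p_i\notin W\quad\text{and}\quad p_i\in B_D(p_{i-1}p_{i+1}).$$
We claim that $x$ and $y$ are d-connected given $W\setminus\{x,y\}$ if and only if a good path exists.

Suppose they are d-connected. Take a shortest $x$–$y$ path in $\Gamma[A]$ with no internal vertex in $W$. It is chordless, so each span $B_D(p_{i-1}p_{i+1})$ contains $W$. Being ancestral, this span contains $A$, and hence $p_i$. The path is therefore good.

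Conversely, suppose a good path has a vertex outside $A$. Among those vertices, let $p_i$ be the last in a topological order of $D$. It is internal, and both of its path edges are arcs of $D$. Its children are outside $A$ and come later in the order, so $p_{i-1}$ and $p_{i+1}$ are its parents. This contradicts $p_i\in B_D(p_{i-1}p_{i+1})$. Thus the path lies in $\Gamma[A]$, and the moralization criterion proves the claim.

Now assume that no span of a disputed pair contains $W$. Then $D$ and $D'$ define the same graph $\Gamma$ and have the same spans on its non-edges. They therefore have the same good paths, and agree on every test with scope $W$. ∎

For non-equivalent $D$ and $D'$, let $\ell(D,D')$ be the highest order of a test on which they disagree.

**Theorem 1.** *For non-equivalent DAGs $D$ and $D'$, the largest span of a disputed pair, taken over both DAGs, has $\ell(D,D')+2$ vertices. Moreover,*
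$$2^{\ell(D,D')-\kappa(D)-1}\ \le\ d(D,D')\ \le\ n^4\,2^{\ell(D,D')}.$$

*Proof.* By Lemma 2, a disputed pair exists. Let $B$ be a largest span of a disputed pair $uv$, and let $B'$ be the span of $uv$ in the other DAG.

We may assume that $B$ comes from a DAG of connectivity at most $\kappa(D)$. This is automatic if $(D')^m$ is a subgraph of $D^m$. Otherwise, choose an edge $uv$ of $(D')^m$ that is missing from $D^m$, and take $B=B_D(uv)=V$.

Since $|B|\ge|B'|$ and $B\neq B'$, there is a vertex $w\in B\setminus B'$. Take $Z$ from Lemma 1(b). At least $2^{|B|-\kappa(D)-3}$ sets $S$ satisfy
$$Z\subseteq S\subseteq B\setminus\{u,v\}\quad\text{and}\quad w\in S\cup\{u,v\}.$$
By Lemma 1, each of them d-separates $u$ and $v$ in exactly one of the two DAGs. The largest has size $|B|-2$.

Conversely, by Lemma 2, the scope of every disagreement lies in one of at most $n^2$ sets of size at most $|B|$. Hence $\ell(D,D')=|B|-2$. Each of these sets contains the scopes of at most $n^22^{|B|-2}$ tests, which gives the upper bound. ∎

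**Definition 3.2** (Identification order). The *identification order* $\lambda(D)$ is the minimum of $\ell(D,D')$ over all DAGs $D'$ not equivalent to $D$.

Thus $\lambda(D)$ is the largest $\ell$ such that the tests of order at least $\ell$ determine the equivalence class of $D$. By Theorem 1, it is also the largest $\ell$ such that the spans of size at least $\ell+2$ do so. In particular, $\lambda(D)=n-2$ exactly when the moral graph determines the class. Minimizing over $D'$ in Theorem 1 gives the characterization.

**Theorem 2.** *Every DAG $D$ satisfies*
$$2^{\lambda(D)-\kappa(D)-1}\ \le\ \delta(D)\ \le\ n^4\,2^{\lambda(D)}.$$
*Hence $D$ is $k$-identifiable for all $k<2^{\lambda(D)-\kappa(D)-2}$, and for no $k\ge n^42^{\lambda(D)-1}$.*

Harviainen et al. (2026) ruled out the standard parameters by comparing four DAGs. All four satisfy $\delta=2^\lambda$ exactly:

| DAG | $\lambda$ | $\delta$ |
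|---|---|---|
| empty | $n-2$ | $2^{n-2}$ |
| a v-structure followed by a directed path | $0$ | $1$ |
| $r$ disjoint cliques of size $n/r\ge2$ | $n-n/r$ | $2^{n-n/r}$ |
| complete | $0$ | $1$ |

### 3.2 Hardness of finding nearest neighbors

Spans are easy to compute, so Theorem 1 estimates the distance between two given sparse DAGs in polynomial time. The difficulty lies in minimizing over the second DAG. For fixed $0<\varepsilon<1$, consider the following problem.

**Gap Identifiability**
*Input:* A DAG $D$ whose moral graph has maximum degree at most $28$, promised to satisfy $\delta(D)\le 2^{n^\varepsilon}$ or $\delta(D)\ge2^{n-31}$
*Output:* Which of the two cases holds

We encode the solutions of a formula as the equivalence classes that share one moral graph. The construction is sketched here and given in full in Appendix A.

**Lemma 3.** *Given a CNF formula $\psi$ and $T\ge1$, one can construct, in time polynomial in $|\psi|+T$, a graph $G$ of maximum degree at most $28$. It has $T$ tail vertices and $N$ other vertices, where $N$ does not depend on $T$. Each satisfying assignment $\beta$ of $\psi$ has an associated DAG $D_\beta$, and the following hold.*

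*(a) A DAG has moral graph $G$ if and only if it is equivalent to some $D_\beta$.*

*(b) One can compute $D_\beta$ from $\beta$, and $\beta$ from the skeleton of $D_\beta$, in polynomial time.*

*(c) On every test whose scope contains a tail vertex, d-separation in $D_\beta$ coincides with separation in $G$.*

*Proof sketch.* The graph has $n-1$ maximal cliques that each require a family of their own. A DAG has at most $n-1$ vertices with parents, so these vertices must be matched to the cliques. Gadgets force the matching, except for the choice of a value for each variable and of a local solution for each clause. Inconsistent choices create a directed cycle. The tail is a path below all other vertices, so conditioning on any of its vertices activates every collider. ∎

**Theorem 3.** *Gap Identifiability is NP-hard for every fixed $0<\varepsilon<1$.*

*Proof.* Let $\varphi$ be a CNF formula and $x_0$ a new variable. Form $\psi$ by adding the literal $\neg x_0$ to every clause, and then adding the clause $x_0\vee\neg x$ for every variable $x$ of $\varphi$. The all-false assignment $\beta_0$ satisfies $\psi$. There is another solution if and only if $\varphi$ is satisfiable.

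Apply Lemma 3 with $T$ polynomially large, so that $n=N+T$ satisfies $N^22^N\le 2^{n^\varepsilon}<2^{n-31}$. Output $D=D_{\beta_0}$.

If $\varphi$ is unsatisfiable, then $G$ determines the class of $D$. Thus $\lambda(D)=n-2$, and Theorem 2 gives $\delta(D)\ge2^{n-31}$.

Otherwise, let $\beta$ be a second solution. By (b), $D_\beta$ is not equivalent to $D$. By (c), the two disagree only on tests whose scope avoids the tail. Hence $\delta(D)\le N^22^N\le2^{n^\varepsilon}$. ∎

Unless $\mathrm P=\mathrm{NP}$, therefore, no polynomial-time algorithm approximates even $\log\delta(D)$ within a factor $n^{1-\varepsilon}$. Markov networks of bounded degree, by comparison, all tolerate $\Omega(2^n)$ errors.

## 4 Learning with an unreliable oracle

In this section the algorithm is given an error bound $k\ge1$ and a number $\kappa$ with $\kappa(D)\le\kappa\le n$, where $D$ is the hidden DAG.

A large span contains many d-separators, so a guess for it can be checked by sampling. Sampling alone will not find the span, because its subsets may form an exponentially small fraction of all conditioning sets. We get around this by learning the spans in decreasing order of size. The spans already found leave only a few candidates for the next ones.

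**Definition 4.1** (Profile). For $t\ge1$, the *$t$-profile* of $D$ maps a pair $uv$ to $B_D(uv)$ if $|B_D(uv)|\ge t$, and to $\emptyset$ otherwise. A nonadjacent pair is *$t$-fragile* if its span has fewer than $t$ vertices.

Let $K_t$ be the graph whose edges are the pairs that the $t$-profile maps to $\emptyset$. These are the adjacent pairs together with the $t$-fragile pairs.

**Lemma 4.** *If $uv$ and $xy$ are nonadjacent pairs and $x\notin B_D(uv)$, then $B_D(uv)\subsetneq B_D(xy)$.*

*Proof.* The complement of $B_D(uv)$ contains $x$ and all its descendants. The complement of $B_D(xy)$ consists of proper descendants of $x$. ∎

**Lemma 5.** *From the $t$-profile of $D$ alone, one can compute in time $2^{\kappa(D)}n^{O(1)}$ a list $\mathcal F_t(uv)$ for every pair $uv$. Each list has at most $2^{\kappa(D)}$ sets, each of size less than $t$, and the following hold.*

*(a) If $uv$ is nonadjacent and $|B_D(uv)|=t-1$, then $B_D(uv)\in\mathcal F_t(uv)$.*

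*(b) The span of every $t$-fragile pair is contained in a member of some list.*

*Proof.* If $t>n$, let every list be $\{V\}$. Otherwise, the profile determines $D^m$. Fix $uv$, and let $C$ be a set of common neighbors of $u$ and $v$ in $D^m$. Call a sequence $p_{-1},p_0,\dots,p_j$ with $j\ge0$ *admissible* if $p_{-1}\in\{u,v\}$, $p_0\in C$, and for all $0\le i<j$:

- $p_ip_{i+1}$ is an edge of $K_t$; and
- $p_{i-1}\ne p_{i+1}$, and the profile maps $p_{i-1}p_{i+1}$ to a set containing $p_i$.

Let $Y(C)$ be the set of last vertices of admissible sequences. It is computed by a reachability search on ordered pairs. The list $\mathcal F_t(uv)$ consists of those sets $V\setminus Y(C)$ that have fewer than $t$ vertices. There are at most $2^{\kappa(D)}$ choices of $C$.

Both (a) and (b) follow once we show that $B_D(uv)\in\mathcal F_t(uv)$ whenever $uv$ is fragile and its span is inclusion-maximal among the spans of fragile pairs. For such a pair, let $C$ be its set of common children and put $X=V\setminus B_D(uv)$. By maximality and Lemma 4, no fragile pair meets $X$. We prove that $Y(C)=X$.

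Take an admissible sequence. We show by induction that $p_{i-1}\to p_i$ and $p_i\in X$, which holds for $i=0$. The edge $p_ip_{i+1}$ of $K_t$ meets $X$, so it is an arc of $D$. Since $p_i$ lies in the span of $p_{i-1}p_{i+1}$, it is not a common child of that pair. Hence $p_i\to p_{i+1}$ and $p_{i+1}\in X$. This proves $Y(C)\subseteq X$.

Conversely, let $p_0,\dots,p_j$ be a shortest directed path from $C$ to a given vertex of $X$. The case $j=0$ is immediate, so let $j\ge1$. The vertex $p_1$ descends from both $u$ and $v$ but is not in $C$. It is therefore nonadjacent to one of them, which we take as $p_{-1}$. For $i\ge1$, the pair $p_{i-1}p_{i+1}$ is nonadjacent because the path is shortest.

Each pair $p_{i-1}p_{i+1}$ with $0\le i<j$ meets $X$, so it is not fragile and the profile records its span. That span is ancestral and contains $p_{i+1}$, so it contains $p_i$. The sequence is therefore admissible. ∎

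**Theorem 4.** *Let $t=\lceil\log k\rceil+\kappa+5$. Given an oracle with $k$ errors, the $t$-profile of $D$ can be found with probability at least $1-2^{-n-1}$, using $O(4^\kappa n^5)$ queries and time $4^\kappa n^{O(1)}$.*

*The profile yields the structure of $D$ outside some ancestral set $H$ of fewer than $t$ vertices. That is, for every pair not contained in $H$, the algorithm correctly reports whether the pair is adjacent and, if it is not, its common children.*

*Proof.* For $j>n$ the $j$-profile maps every pair to $\emptyset$. For $j=n,n-1,\dots,t$, we obtain the $j$-profile from the $(j+1)$-profile by finding the spans of size exactly $j$. By Lemma 5(a), it suffices to decide whether $F=B_D(uv)$ for each edge $uv$ of $K_{j+1}$ and each $F\in\mathcal F_{j+1}(uv)$ with $|F|=j$ and $u,v\in F$.

For every $w\in F\setminus\{u,v\}$, draw $M$ independent uniform sets $S$ with $w\in S\subseteq F\setminus\{u,v\}$, and query $(u,v,S)$. Accept $F$ if, for every $w$, at least a fraction $\frac12 2^{-\kappa}$ of the answers are `Independent`.

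For each $w$ there are $2^{j-3}\ge2^{\kappa+2}k$ possible sets $S$. The oracle is therefore wrong on at most a fraction $\frac14 2^{-\kappa}$ of them.

- If $F=B_D(uv)$, Lemma 1(b) shows that at least a fraction $2^{-\kappa}$ of them d-separate the pair. For every $w$, the answer is `Independent` with probability at least $\frac342^{-\kappa}$.
- If $F\ne B_D(uv)$, then some $w\in F\setminus\{u,v\}$ lies outside $B_D(uv)$. Indeed, that span has size at most $j$, and it is empty or contains $u$ and $v$. For this $w$, Lemma 1(a) shows that the answer is `Independent` with probability at most $\frac142^{-\kappa}$.

By Chernoff bounds, each of these estimates falls on the wrong side of the threshold with probability at most $\exp(-2^{-\kappa}M/24)$. There are at most $2^\kappa n^4$ estimates, so $M=O(2^\kappa n)$ suffices. To keep the resource bounds on unsuccessful runs, abort if a pair has more than $\kappa$ common neighbors in the computed moral graph.

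For the second claim, let $H$ be an inclusion-maximal span of a $t$-fragile pair, or $\emptyset$ if there is none. By Lemma 4, every fragile pair is contained in $H$. Thus $K_t$ agrees with the skeleton on all other pairs.

Let $uv$ be a non-edge of $K_t$. By Lemma 4 again, no vertex outside $B_D(uv)$ belongs to a fragile pair. The common children of $u$ and $v$ are therefore exactly their common neighbors in $K_t$ outside $B_D(uv)$. ∎

Lemma 5 has a second use. It confines all remaining uncertainty to a known set of tests that is not much larger than $k$, and a small sample from this set finishes the task.

**Theorem 5.** *Let $0<\varepsilon\le1$. Given an oracle with $k$ errors, a randomized algorithm making $O(4^\kappa n^6/\varepsilon^2)$ queries returns, with probability at least $1-2^{-n}$, a DAG $\hat D$ with*
$$d(D,\hat D)<(2+\varepsilon)k .$$
*In particular, it recovers the equivalence class of $D$ whenever $\delta(D)\ge(2+\varepsilon)k$.*

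*Proof.* Run the algorithm of Theorem 4 and assume that it succeeds. Let $\mathcal C$ be the set of DAGs with the same $t$-profile as $D$. Let $\mathcal R$ be the set of tests whose scope is contained in a member of some list $\mathcal F_t(uv)$. Since $2^t\le2^{\kappa+6}k$,
$$|\mathcal R|\le\binom n2 2^\kappa\cdot\binom n2 2^{t-3}\le2\cdot4^\kappa n^4k .$$

Let $D'\in\mathcal C$. Both spans of a pair disputed between $D$ and $D'$ have size less than $t$. By Lemma 2, the scope of every disagreement thus lies in the span of a fragile pair of $D$ or of $D'$. The lists depend only on the profile, so Lemma 5(b) applies to both DAGs. Hence all their disagreements belong to $\mathcal R$.

If $\mathcal R$ is empty, return any member of $\mathcal C$. Otherwise, query $M$ independent uniform tests from $\mathcal R$, and return a member of $\mathcal C$ that conflicts with the fewest answers.

Fix $D'\in\mathcal C$ with $d=d(D,D')\ge(2+\varepsilon)k$. For a sampled test, let $\xi=0$ if $D$ and $D'$ agree on it. Otherwise, let $\xi=1$ if the oracle is right and $\xi=-1$ if it is wrong. Then
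$$\mathbb E\,\xi\ge\frac{d-2k}{|\mathcal R|}\ge\frac{\varepsilon d}{3|\mathcal R|},\qquad \mathbb E\,\xi^2=\frac d{|\mathcal R|}.$$
Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get
$$\mathbb E\,e^{-\varepsilon\xi/6}\le1-\frac{\varepsilon^2d}{36|\mathcal R|}\le\exp\Bigl(-\frac{\varepsilon^2}{36\cdot4^\kappa n^4}\Bigr).$$
The algorithm can return $D'$ only if the $M$ values of $\xi$ have a nonpositive sum. By Markov's inequality, this has probability at most $\exp(-M\varepsilon^2/(36\cdot 4^\kappa n^4))$. There are at most $2^{n^2}$ DAGs, so $M=O(4^\kappa n^6/\varepsilon^2)$ makes the union bound at most $2^{-n-1}$. ∎

The constant $2$ is optimal. If $d(D,D')\le2k$, an oracle that splits the disagreements evenly is within distance $k$ of both DAGs.

Theorem 5 bounds only the queries, since the final minimization over $\mathcal C$ may take exponential time. This gap between queries and time persists even when $k$ is far below the tolerance.

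**Theorem 6.** *Fix $0<\varepsilon<1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm running in time $n^{O(1)}$ recovers the class of $D$ with probability $2/3$ from every oracle with $2^{n^\varepsilon}$ errors. This holds even under the promise that $D^m$ has maximum degree at most $28$ and $\delta(D)\ge2^{n-31}$.*

*Proof.* By Valiant and Vazirani (1986), $\mathrm{NP}=\mathrm{RP}$ follows if the solution of every uniquely satisfiable CNF formula can be found in randomized polynomial time. Let $\psi$ have the unique solution $\beta$, and apply Lemma 3 with $T$ as in Theorem 3. By (a) and Theorem 2, $D_\beta$ satisfies the promise.

Answer every test by separation in $G$. This takes polynomial time and needs no knowledge of $\beta$. By (c), it makes at most $N^22^N\le2^{n^\varepsilon}$ errors for $D_\beta$. A learner would thus return the skeleton of $D_\beta$, and (b) would give $\beta$. ∎

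Without errors, polynomially many queries suffice as soon as the in-degree is bounded. One might hope to replace $\kappa$ by the in-degree in Theorem 5 as well, but this fails unconditionally.

**Theorem 7.** *For every large $m$ there are a number $k$ and a family of DAGs on $n=\Theta(m^2)$ vertices, each with in-degree at most two, $\kappa(D)=O(m)$, and $\delta(D)\ge3k$, with the following property. Any randomized algorithm that identifies the hidden member with probability $2/3$ from every oracle with $k$ errors makes $2^{\Omega(m)}$ queries.*

*Proof sketch.* The moral graph contains two cliques of size $m$ joined by a hidden perfect matching. The oracle can afford to lie whenever almost all of one clique is conditioned on. Any other useful query must leave linearly many vertices of each clique unconditioned, with no matching edge between them. Such a query is exponentially hard to guess. The complete proof is in Appendix A. ∎

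## 5 Concluding Remarks

The error tolerance of a sparse Bayesian network is determined, up to a polynomial factor, by its identification order. Nearly all of this tolerance can be used with polynomially many queries. The remaining obstacle is computational: both estimating the tolerance and correcting all errors are hard at bounded degree.

The bounds of Theorem 2 hold for every DAG, but they are far apart when $\kappa$ is linear in $n$. A characterization for such dense networks remains open. It would also be useful to know which restrictions, such as bounded treewidth, make $\lambda$ efficiently computable, and whether spans have an analogue for models with latent variables.

## A Complete Proofs

### A.1 Forcing a DAG by its moral graph

Call an edge *private* if it lies in exactly one maximal clique. Call a maximal clique *anchored* if it has a private edge.

**Lemma 6.** *The moral graph of a DAG has at most $n-1$ anchored cliques. If it has exactly $n-1$, then the DAG has one source, and the other vertices are in bijection with the anchored cliques. The family of the vertex assigned to a clique $K$, called the head of $K$, is contained in $K$ and contains all private edges of $K$.*

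*Proof.* Every edge lies in the family of a non-source vertex. A family is a clique, so if it contains a private edge of $K$, then $K$ is the only maximal clique containing it. Distinct anchored cliques therefore need distinct non-source vertices, of which there are at most $n-1$. In the case of equality, each anchored clique gets exactly one vertex, whose family must then contain all its private edges. ∎

Both of our constructions start from a set of *main* vertices, consisting of a *root* $\rho$, some *targets*, and some *free* vertices. The parents of a free vertex are non-root main vertices. We then add three kinds of gadget.

1. A *link* $g\Rightarrow w$, with $g\neq w$, consists of four new vertices $a,s,b,c$ and the arcs
$$g\to a\to c,\qquad g\to s\to b\to c,\qquad c\to w .$$
Links between main vertices end at targets, and each target receives at least one. The root starts exactly one link.
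2. A *cover* of a pair of non-root main vertices is a new vertex whose parents are that pair.
3. If the covers are $f_1,\dots,f_J$, we add vertices $w_1,\dots,w_J$ and the links $f_i\Rightarrow w_i$ and $w_{i-1}\Rightarrow w_i$, the latter for $i\ge2$. Finally, we add the path $w_J\to h_1\to\dots\to h_T$. The vertices $h_i$ form the *tail*.

Call the result a *framed digraph*. It may have directed cycles, but we define its moral graph $G$ in the usual way. The *standard cliques* are the families of all vertices other than the root and the free vertices.

In $G$, the vertices $a$, $s$, and $b$ of a link have neighborhoods $\{g,b,c\}$, $\{g,b\}$, and $\{s,a,c\}$. The vertex $c$ is adjacent only to $a$, $b$, and the rest of the family of $w$. A cover is adjacent only to its parents and to the vertices $a,s$ of its own link. The tail is a pendant path. It follows that the standard cliques are distinct anchored cliques. All their edges are private, except possibly the edge between the parents of a cover.

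**Lemma 7.** *Suppose that $G$ also has anchored cliques consisting of non-root main vertices, as many as there are free vertices. Call them free cliques, and let $D'$ be a DAG with moral graph $G$. Then the heads of the free cliques in $D'$ are the free vertices. Moreover, giving each free vertex of the framed digraph its parents from $D'$ produces a DAG equivalent to $D'$.*

*Proof.* The standard and free cliques number $n-1$, so Lemma 6 applies to $D'$. The family of the head of a standard clique is that whole clique.

Consider a link. If $a$ heads $\{a,b,c\}$, then the heads of $\{g,a\}$, $\{g,s\}$, and $\{s,b\}$ are forced in turn to be $g$, $s$, and $b$. This gives the cycle $b\to a\to g\to s\to b$. If $b$ heads the triangle, we similarly get $a\to b\to s\to g\to a$. Hence $c$ heads it.

In the link that starts at the root, the four vertices $a,\rho,s,b$ lie in only three other anchored cliques, namely the edges of the path $a-\rho-s-b$. One of the four is therefore the unique source. Each of the other three has a single parent, which is a neighbor on this path.

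In every other link, $a$ and $b$ are not sources. They must head $\{g,a\}$ and $\{s,b\}$, and so $s$ heads $\{g,s\}$. The standard clique of a vertex $w$ that receives links is headed by $w$, since its other members already head triangles. A cover now lies in only one unassigned clique, its own, and so heads it. Since $w_J$ is already a head, $h_1$ heads $\{w_J,h_1\}$, and so on along the tail. Only the free vertices and the free cliques remain.

The digraph in the statement thus differs from $D'$ at most in the orientation of the path $a-\rho-s-b$. In both graphs this path has no collider and receives no arc from outside. The digraph is therefore acyclic, and it has the same skeleton and v-structures as $D'$. ∎

**Lemma 8.** *Suppose a framed digraph is acyclic and every main vertex is an ancestor of a cover. Then, on tests whose scope meets the tail, d-separation coincides with separation in $G$.*

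*Proof.* Every vertex outside the tail is an ancestor of $h_1$. If $h_j$ is the last tail vertex in the scope, the moral graph of the ancestors of the scope is $G-\{h_{j+1},\dots,h_T\}$. The deleted pendant path does not affect the test. ∎

### A.2 Proof of Lemma 3

We may assume that every clause has two or three literals, on distinct variables, and that every variable occurs in one to three clauses. The following standard steps achieve this, with an efficiently computable bijection between solutions.

- Shorten long clauses by introducing variables equivalent to the disjunction of two literals.
- Replace a unit clause $L$ by $L\vee x$ and $L\vee\neg x$ for another variable $x$ of the formula.
- Replace a variable with more than three occurrences by one copy per occurrence, tied together by a cycle of implications.

For a clause $C$, let $A_C$ be the set of assignments to its variables that satisfy it, so that $|A_C|\le7$.

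*Construction.* Besides the root, the main vertices are the following.

- For each variable $x$: free vertices $g_x,z_x$ and targets $p_{x,0},p_{x,1}$.
- For each clause $C$: a free vertex $z_C$ and a target $q_C$.
- For each $C$ and $\alpha\in A_C$: a free vertex $y_{C,\alpha}$ and a target $u_{C,\alpha}$.

A chain of links starts at the root and passes through all the $u_{C,\alpha}$. For each variable $x$ of $C$ and each $\alpha\in A_C$, there are links
$$g_x\Rightarrow q_C\qquad\text{and}\qquad y_{C,\alpha}\Rightarrow p_{x,\alpha(x)},$$
where the first is added once per pair $(x,C)$. Every $p_{x,i}$ receives a link because clauses have at least two variables. We cover all pairs $\{z_x,p_{x,i}\}$, $\{z_C,y_{C,\alpha}\}$, and $\{z_C,u_{C,\alpha}\}$, and use a tail of length $T$.

A *choice* $\sigma$ consists of an assignment $\beta$ to all variables and an element $\alpha_C\in A_C$ for each clause. It defines a framed digraph $D_\sigma$ by the following table.

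| Free vertex | Parents |
|---|---|
| $z_x$ | $g_x$ and $p_{x,\beta(x)}$ |
| $g_x$ | $p_{x,1-\beta(x)}$ |
| $z_C$ | $y_{C,\alpha_C}$ and $u_{C,\alpha_C}$ |
| $y_{C,\alpha_C}$ | $q_C$ and all $y_{C,\alpha}$ with $\alpha\ne\alpha_C$ |
| $y_{C,\alpha}$ for $\alpha\ne\alpha_C$ | $u_{C,\alpha}$ |

Let $G$ be the union of the standard cliques and the cliques
$$P_{x,i}=\{z_x,g_x,p_{x,i}\},\qquad U_{C,\alpha}=\{z_C,y_{C,\alpha},u_{C,\alpha}\},\qquad Q_C=\{q_C\}\cup\{y_{C,\alpha}:\alpha\in A_C\}.$$
Every family in the table lies in one of these cliques. Every edge of these cliques lies in a family from the table or is a covered pair. Hence $D_\sigma$ has moral graph $G$ for every $\sigma$. The vertex $z_C$ has degree $4|A_C|\le28$, and every other vertex has degree at most $16$.

The edges $g_xp_{x,i}$, $y_{C,\alpha}u_{C,\alpha}$, and $q_Cy_{C,\alpha}$ have all their common neighbors inside $P_{x,i}$, $U_{C,\alpha}$, and $Q_C$, respectively. These edges are therefore private, and these cliques are anchored. There are as many of these cliques as free vertices, so Lemma 7 applies.

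*Every DAG $D'$ with moral graph $G$ is equivalent to an acyclic $D_\sigma$.* The heads of $P_{x,0}$ and $P_{x,1}$ are $z_x$ and $g_x$ in some order. Define $\beta(x)$ so that $z_x$ heads $P_{x,\beta(x)}$. The family of $z_x$ contains the private edge $g_xp_{x,\beta(x)}$, so its parents are as in the table. The family of $g_x$ contains $p_{x,1-\beta(x)}$. It cannot contain $z_x$, which is a child of $g_x$.

For a clause, $z_C$ heads some $U_{C,\alpha_C}$ and so has parents $y_{C,\alpha_C}$ and $u_{C,\alpha_C}$. Every other $U_{C,\alpha}$ is headed by its remaining free vertex $y_{C,\alpha}$. Thus $y_{C,\alpha_C}$ heads $Q_C$, and the private edges force its family to be all of $Q_C$. For $\alpha\ne\alpha_C$, we have $y_{C,\alpha}\to y_{C,\alpha_C}\to z_C$, so the only parent of $y_{C,\alpha}$ is $u_{C,\alpha}$. All free vertices have their parents as in the table, and Lemma 7 proves the claim.

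*The digraph $D_\sigma$ is acyclic if and only if every $\alpha_C$ agrees with $\beta$.* If $\alpha_C(x)\ne\beta(x)$, there is a cycle
$$g_x\Rightarrow q_C\to y_{C,\alpha_C}\Rightarrow p_{x,1-\beta(x)}\to g_x .$$
Otherwise, order the main vertices in the groups
$$\rho;\quad u_{C,\alpha};\quad y_{C,\alpha}\ (\alpha\ne\alpha_C);\quad p_{x,1-\beta(x)};\quad g_x;\quad q_C;\quad y_{C,\alpha_C};\quad p_{x,\beta(x)};\quad z_x,\,z_C,$$
with the $u_{C,\alpha}$ in chain order. All links and arcs between main vertices go forward. No directed path leads from a cover back to a main vertex, so $D_\sigma$ is acyclic.

The acyclic choices thus correspond exactly to the satisfying assignments $\beta$, and we write $D_\beta$ for their DAGs. Equivalent DAGs have the same moral graph, so (a) follows. In $D_\beta$, the vertex $g_x$ is adjacent to $p_{x,1-\beta(x)}$ and not to $p_{x,\beta(x)}$, which gives (b). Every main vertex is an ancestor of a cover, so Lemma 8 gives (c). ∎

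### A.3 Proof of Theorem 7

Take targets $X=\{x_1,\dots,x_m\}$ with links $\rho\Rightarrow x_1\Rightarrow\dots\Rightarrow x_m$, and free vertices $Y=\{y_1,\dots,y_m\}$. Call a pair *inner* if it lies inside $X$ or inside $Y$. Cover all inner pairs, listing those inside $X$ first, and use a tail of length $m$. For a permutation $\pi$, let $D_\pi$ have the arcs $x_i\to y_{\pi(i)}$.

Each $D_\pi$ is a DAG of in-degree two on $n=\Theta(m^2)$ vertices. In its moral graph $G_\pi$, the sets $X$ and $Y$ are cliques joined by a perfect matching. Their vertices have degree $O(m)$, and all other vertices have degree at most four. Thus $\kappa(D_\pi)=O(m)$. The $m$ matching edges are free cliques, so by Lemma 7 every DAG with moral graph $G_\pi$ is equivalent to $D_\pi$.

*The tolerance.* Let $D'$ be a DAG not equivalent to $D_\pi$, with moral graph $G'\neq G_\pi$. The two moral graphs cannot differ only on inner pairs. Indeed, deleting an inner edge splits the triangle of its cover into two anchored cliques and preserves the other anchored cliques. This would leave more than $n-1$ of them, contrary to Lemma 6.

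If $G'$ has an edge missing from $G_\pi$, let $uv$ be such an edge. Otherwise, let $uv$ be a non-inner edge of $G_\pi$ missing from $G'$. In both cases $uv$ is not inner, one moral graph is contained in $G_\pi-uv$, and the other contains $uv$.

Let $\mathcal S$ be the collection of sets that separate $u$ and $v$ in $G_\pi-uv$. All of them d-separate the pair in the first DAG. In the second DAG, the pair is adjacent or has a common child. Since $\mathcal S$ is closed under adding vertices, at least half of its members contain any given child. Hence $d(D_\pi,D')\ge|\mathcal S|/2$.

If $u$ or $v$ lies outside $X\cup Y$, conditioning on its neighbors shows that $|\mathcal S|\ge2^{n-6}$. Otherwise, say $u\in X$ and $v\in Y$. Every path from $X$ to $Y$ uses a matching edge or the vertex $c$ of the link $w_{J/2}\Rightarrow w_{J/2+1}$. A set therefore belongs to $\mathcal S$ if it contains $c$ and meets every matching edge other than $uv$. This gives $|\mathcal S|\ge2^{n-5}(3/4)^m$. In both cases,
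$$\delta(D_\pi)\ge2^{n-7}(3/4)^m .$$
We set $k=\lfloor 2^{n-7}(3/4)^m/3\rfloor$.

*The oracle.* Let $G^*$ be $G_\pi$ with all edges between $X$ and $Y$ added. It does not depend on $\pi$. Call a test $(u,v,S)$ *balanced* if its scope meets the tail and both $X\setminus S$ and $Y\setminus S$ have at least $m/8$ vertices. The oracle answers balanced tests correctly, and all others by separation in $G^*$.

Since $\sum_{j\le m/8}\binom mj\le2^{0.55m}$, there are at most $3n^22^{n-0.45m}$ unbalanced tests. As $(3/4)^m\ge2^{-0.42m}$, this is at most $k$ for large $m$.

By Lemma 8, a balanced test is answered by separation in $G_\pi$. If a matching edge joins $X\setminus S$ to $Y\setminus S$, then $G_\pi-S$ and $G^*-S$ have the same components, and the answer is again that of $G^*$. For a fixed balanced test and a uniformly random $\pi$, the probability that no such edge exists is at most $(7/8)^{m/8}$.

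Fix the random choices of an algorithm that makes at most $q$ queries. Except with probability $q(7/8)^{m/8}$ over $\pi$, it behaves exactly as it does on the answers of $G^*$. Its output on those answers is correct for at most one $\pi$, since the $D_\pi$ have distinct skeletons. Averaging over its random choices gives
$$\frac23\le q\,(7/8)^{m/8}+\frac1{m!},$$
and therefore $q=2^{\Omega(m)}$. ∎
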